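# Dynamic Games with Almost Perfect Information and Compact Sets of Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic games with finitely many players, observed past moves, compact action sets, Borel data and bounded payoffs. Nature's moves are atomless, except that Nature may be absent at stages with a single mover. The action sets encountered are recorded as part of the play. We prove two results. (1) A subgame-perfect equilibrium exists if, in every subgame, the feasible distributions over plays form a weakly compact set on which expected payoffs are continuous. (2) Take any linear class of payoffs that contains the uniform limits of bounded continuous finite-horizon payoffs. The condition in (1) holds for this class exactly when equilibria exist for all its payoffs and all groupings of the players into teams, and exactly when all its one-person problems have solutions. Neither result assumes continuity at infinity, a reference measure, or continuity of the primitives in actions. An undiscounted oligopoly with bankruptcy serves as an illustration.

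## 1 Introduction

Subgame-perfect equilibria exist in finite games (Selten, 1965), and in infinite-horizon games with finite action sets and continuity at infinity (Fudenberg and Levine, 1983). With compact action sets, they exist in deterministic continuous games of perfect information (Harris, 1985; Hellwig and Leininger, 1987). Simultaneous moves or chance moves can destroy existence, as Harris, Reny and Robson (1995) and Luttmer and Mariotti (2003) showed. The former authors restored it by adding public randomization; see also Mariotti (2000) and Reny and Robson (2002).

The closest work to this paper is He and Sun (2015, 2020), who replaced public randomization by atomless moves of Nature. Their main theorem for measurable games (Theorem 1 in 2015, Theorem 3 in 2020) rests on three assumptions:

1. For fixed states, action sets and payoffs are continuous in actions.
2. The transitions have dominated densities, continuous in actions, with respect to atomless reference measures.
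3. The game is continuous at infinity.

It yields a strategy profile that is optimal after almost every history. They also treated games that are continuous in both actions and states, and games with stages of perfect information.

For stochastic games with transitions that are norm continuous in actions, existence was proved by Mertens and Parthasarathy (2003) under discounting. Maitra and Sudderth (2007) proved it for payoffs that are continuous in the product of the discrete topologies on states. Greinecker, Meier and Podczeck (2026) use compact sets of strategic measures to study sequential equilibria. Their assumption of noisy observation excludes observed choices from a continuum.

Many models do not meet assumptions of this kind. A small change in output can decide whether a firm goes bankrupt, and so change its payoff and its later options discontinuously. A prize for outlasting one's rivals is not continuous at infinity. Yet in such models *expected* payoffs often behave well.

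Theorem 1 below shows that this is enough. We keep bounded payoffs, compact action sets and atomless transitions. In place of assumptions 1–3, we impose in each subgame the hypotheses of the Weierstrass theorem: the set of feasible distributions over plays is compact, and expected payoffs are continuous on it. We obtain an equilibrium in Borel strategies that is optimal after every history. This contains the existence results of He and Sun (2015), including those for pure strategies. It does not contain the two results on stochastic games just cited, which allow atoms.

Compactness of the feasible distributions is a classical tool for one-person problems (Schäl, 1975; Balder, 1989). Theorem 2 shows that our condition is also necessary for such problems, when the objectives range over a sufficiently rich linear class. For such a class, and with atomless transitions, all games have equilibria as soon as all one-person problems have solutions. Proposition 3 uses this to determine when continuity at infinity can be deleted from the main theorem of He and Sun, for all payoffs and all groupings of the players.

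The proof keeps the scheme of Harris, Reny and Robson (1995) and He and Sun (2015): backward induction on payoff sets, forward induction, and a limit in the horizon. Like He and Sun, we combine the sharing rules of Simon and Zame (1990) with Lyapunov's theorem and the selection theorem of Mertens (2003). The earlier proofs propagate upper hemicontinuity of payoff sets, which is not available here. We center the payoff sets at the payoff of a reference strategy and propagate an inequality between conditional expectations instead. The main step, Lemma 5, shows that this inequality becomes an almost sure inclusion wherever some player has a choice to make.

Section 2 states the model and the two theorems. Section 3 gives the application, and Section 4 gives conditions on the primitives. The proofs are in the Appendix.

## 2 Model and main results

For a separable metrizable space $Y$, let $\mathcal M(Y)$ be the space of Borel probability measures with the weak topology. Let $\mathcal K(Y)$ be the space of nonempty compact subsets with the Hausdorff topology, and $C_b(Y)$ the space of bounded continuous functions.

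The players are $i\in I=\{1,\dots,n\}$. The set $H_0$ of initial histories, the action spaces $X_{ti}$ and the state spaces $S_t$ are nonempty Borel subsets of Polish spaces. Put $X_t=\prod_iX_{ti}$. Given the set $H_{t-1}$ of histories, stage $t\ge1$ runs as follows.

1. The players observe $h\in H_{t-1}$ and simultaneously choose $x_{ti}\in A_{ti}(h)$, where $A_{ti}:H_{t-1}\to\mathcal K(X_{ti})$ is Borel. Let $A_t=\prod_iA_{ti}$, and let $G_t$ be its graph.
2. Given $k=(h,x_t)\in G_t$, Nature draws $s_t$ from $f_t(\cdot|k)$, where $f_t:G_t\to\mathcal M(S_t)$ is Borel. The set $H_t$ is a Borel subset of $G_t\times S_t$ whose section at each $k$ has $f_t(\cdot|k)$-probability one.

Nature moves simultaneously with the players when $f_t$ does not depend on $x_t$. The set $H_\infty$ of *plays* consists of the sequences $(h_0,x_1,s_1,\dots)$ whose truncations $h_t$ all belong to $H_t$. These objects make up the *game form*. A *game* also specifies bounded Borel payoffs $u_i:H_\infty\to\mathbb R$. Write $u=(u_1,\dots,u_n)$ and $U(\tau)=\int u\,d\tau$. Functions on $H_t$ or $G_t$ are also regarded as functions on $H_\infty$.

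A strategy of player $i$ is a sequence of Borel maps $\sigma_{ti}:H_{t-1}\to\mathcal M(X_{ti})$ with $\sigma_{ti}(A_{ti}(h)|h)=1$ for all $h$.

**Definition 1 (SPE).** A strategy profile is a *subgame-perfect equilibrium* if there is no history after which some player gains by changing strategy alone.

Fix a set $J$, possibly empty, of stages $t$ at which at most one of $A_{t1},\dots,A_{tn}$ fails to be point valued.

**Assumption 1 (Atomless transitions).** For each $t$, either $f_t(\cdot|k)$ is atomless for all $k\in G_t$, or $t\in J$ and $S_t$ is a singleton.

For a bounded Borel function $g$ on $H_t$, put $f_tg(k)=\int g(k,s)f_t(ds|k)$.

**Definition 2.** Let $h\in H_r$. A *feasible path* in the subgame $h$ is a measure $\tau\in\mathcal M(H_\infty)$ that is carried by the plays extending $h$ and satisfies

$$\int(g-f_tg)\,d\tau=0\tag{1}$$

for all $t>r$ and all bounded Borel $g$ on $H_t$. The set of feasible paths is $\Delta(h)$.

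By disintegration, $\Delta(h)$ is the set of distributions that a single planner can induce by choosing the action profiles. It is nonempty and convex.

We record the action sets as part of the history. Thus $H_t$ carries the coarsest topology that makes its coordinates and the maps $A_1(h_0),\dots,A_{t+1}(h_t)$ continuous. The set $G_t$ is a subspace of $H_{t-1}\times X_t$, and $H_\infty$ carries the coarsest topology that makes all truncations continuous. These topologies are separable and metrizable, and they leave the Borel sets unchanged. If the action correspondences are continuous in the product topologies, then they are the product topologies.

**Assumption 2 (Weierstrass condition).** For every history $h$, the set $\Delta(h)$ is compact in $\mathcal M(H_\infty)$, and $U$ is continuous on $\Delta(h)$.

No uniformity in $h$ is required.

**Theorem 1.** *A game with atomless transitions that satisfies the Weierstrass condition has a subgame-perfect equilibrium. The equilibrium can be chosen pure at all stages in $J$.*

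For $h\in H_t$, let $E_t(h)$ be the set of payoffs of those subgame-perfect equilibria of the subgame $h$ that are pure at the stages in $J$.

**Proposition 1.** *Under the assumptions of Theorem 1, $E_t$ is a Borel map from $H_t$ to $\mathcal K(\mathbb R^n)$.*

For the converse, let $\mathcal C$ be the uniform closure of $\bigcup_tC_b(H_t)$ in the space of bounded functions on $H_\infty$. Given a partition of $I$ into teams, treat each team as one player whose action set is the product of its members' action sets.

**Theorem 2.** *Fix a game form with atomless transitions. Let $\mathcal V$ be a linear space of bounded Borel functions on $H_\infty$ that contains $\mathcal C$. The following statements are equivalent.*

*(a) For every partition of $I$ into teams and every assignment of payoffs from $\mathcal V$ to the teams, there is a subgame-perfect equilibrium.*

*(b) For every $\xi\in\mathcal V$ and every history $h$, the integral $\int\xi\,d\tau$ attains its supremum over $\tau\in\Delta(h)$.*

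*(c) For every history $h$, the set $\Delta(h)$ is compact, and $\tau\mapsto\int\xi\,d\tau$ is continuous on it for every $\xi\in\mathcal V$.*

*The equivalence of (b) and (c) holds without atomless transitions.*

**Remark 1.** Necessity here concerns a class of payoffs and includes the one-team game. A particular game may have an equilibrium without satisfying Assumption 2. Assumption 1 cannot be deleted from Theorem 1. The counterexamples of Harris, Reny and Robson (1995) and Luttmer and Mariotti (2003) are continuous games, and so satisfy Assumption 2 by Corollary 2 below.

## 3 Dynamic oligopoly market with bankruptcy

The following market is in the spirit of the games of survival of Milnor and Shapley (1957). There are $n\ge2$ firms, and firm $i$ starts with cash $c_{0i}\in(0,\bar c]$. Period $t$ has three steps.

1. Each solvent firm chooses an output $x_{ti}\in[0,1]$. A bankrupt firm must choose $0$.
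2. Nature draws a shock $s_t\in[-a,a]^n$. The balance of a solvent firm becomes
$$y_{ti}=c_{t-1,i}+\pi_{ti}(x_1,\dots,x_t)+s_{ti},$$
where the operating profit $\pi_{ti}$ is continuous on $[0,1]^{nt}$.
3. If $y_{ti}\le0$, the firm is bankrupt forever. Otherwise it keeps $c_{ti}=\min\{y_{ti},\bar c\}$ and pays out the rest as a dividend.

Let $\theta_i\le\infty$ be the date at which firm $i$ goes bankrupt, and let $D_i\le\infty$ be the undiscounted sum of its dividends. Its payoff is

$$u_i=g_i(D_i)+b_i\,\mathbf 1\{\theta_i>\theta_j\text{ for all }j\ne i\},$$

where $g_i:[0,\infty]\to\mathbb R$ is continuous and $b_i$ is a constant.

Assume that the law of $s_t$ is a weakly continuous function of $(x_1,\dots,x_t,s_1,\dots,s_{t-1})$ on the full product of the cubes, and that its one-dimensional marginals are atomless. Assume also that there is an $\eta>0$ such that each of these laws gives probability at least $\eta$ to the event $\pi_{ti}+s_{ti}\le-\eta$, for each $i$.

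**Remark 2.** In general, the action sets and payoffs of this market are discontinuous in outputs for fixed shocks, and the game is not continuous at infinity. The laws of the shocks need not have a common dominating measure.

**Corollary 1.** *Under these assumptions, the market has a subgame-perfect equilibrium.*

## 4 Variations of the main results

This section translates the Weierstrass condition into conditions on the primitives. Subsection 4.1 recovers the earlier existence theorems. Subsection 4.2 removes continuity at infinity.

### 4.1 Dynamic games with partially continuous primitives

Let $S_t=\hat S_t\times\tilde S_t$, where either factor may be a singleton. Call a map on $H_t$, $G_t$ or $H_\infty$ *regular* if it is Borel and, for fixed $h_0,\tilde s_1,\tilde s_2,\dots$, continuous in the remaining coordinates with their product topology. Call the game form *regular* if every $A_t$ is regular and $f_tg$ is regular for every bounded regular $g$ on $H_t$. Let $\mathcal R$ be the uniform closure of the set of bounded regular functions on the spaces $H_t$, $t<\infty$.

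**Proposition 2.** *In a regular game form, every $\Delta(h)$ is compact, and $\tau\mapsto\int\xi\,d\tau$ is continuous on it for every $\xi\in\mathcal R$.*

This is a version of the compactness theorems of Schäl (1975) and Balder (1989). We deduce it from Theorem 2.

Following He and Sun (2015, Section 4.1), call a game an *ARM game* (for "atomless reference measure") if it has these properties:

- The action correspondences and payoffs are regular, and $H_t=\hat H_t\times\tilde S_t$ for a Borel set $\hat H_t\subseteq G_t\times\hat S_t$.
- Nature first draws $\hat s_t$ from a regular map $\hat f_t:G_t\to\mathcal M(\hat S_t)$.
- Nature then draws $\tilde s_t$ with a regular density $\varphi_t(k,\hat s_t,\tilde s_t)$ relative to a fixed probability $\lambda_t$. The density is bounded by a $\lambda_t$-integrable function of $\tilde s_t$.
- The measure $\lambda_t$ is atomless, unless $t\in J$ and $S_t$ is a singleton.

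Their main theorem is the case in which $\hat S_t$ is a singleton, $J$ is empty, and $f_t$ does not depend on $x_t$. A game is *continuous at infinity* if the supremum of $|u_i(\omega)-u_i(\omega')|$, over all $i$ and all plays $\omega,\omega'$ that agree up to stage $T$, tends to zero as $T\to\infty$.

**Corollary 2.** *The Weierstrass condition holds in every ARM game that is continuous at infinity. It also holds in every game in which $A_t$, $f_t$ and $u$ are continuous in the product topologies.*

Hence Theorem 1 implies the existence statements in Theorem 1 and Propositions 2 and 3 of He and Sun (2015). In the first two, it replaces "almost every history" by "every history".

### 4.2 Dynamic games without continuity at infinity

Suppose now that every $\hat S_t$ is a singleton and that $H_t=G_t\times S_t$. A regular payoff is then continuous in the actions and merely Borel in the state sequence $s=(s_1,s_2,\dots)$. It may depend, for instance, on long-run averages of the states.

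**Proposition 3.** *Consider such a game form, and assume that it is regular and has atomless transitions. Let $\mathcal V$ be the space of all bounded regular functions on $H_\infty$. Statements (a)–(c) of Theorem 2 hold if and only if*

$$\lim_{j\to\infty}\ \sup_{\tau\in\Delta(h)}\tau(s\in L_j)=0\tag{2}$$

*for every history $h$ and every sequence of Borel sets $L_j\subseteq\prod_tS_t$ that decreases to the empty set.*

Condition (2) holds when the players' total influence on the states is bounded in the following sense.

**Corollary 3.** *Consider an ARM game in which every $\hat S_t$ is a singleton. Suppose that there are Borel transition probabilities $\nu_t(\cdot|h_0,s_1,\dots,s_{t-1})$ and a constant $M$ such that the relative entropies of $f_t$ with respect to $\nu_t$ sum to at most $M$ along every play. Then the game has a subgame-perfect equilibrium.*

The case $M=0$ shows that continuity at infinity is redundant in the main theorem of He and Sun whenever the states evolve independently of the actions.

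## 5 Appendix

### 5.1 Technical preparations

Embed $H_0$, $X_{ti}$ and $S_t$ homeomorphically as Borel subsets of compact metric spaces $\bar H_0$, $\bar X_{ti}$ and $\bar S_t$. Since choices are confined to $A_{ti}$, we may take $X_{ti}=\bar X_{ti}$. Recording the action sets identifies $H_\infty$ with a Borel subspace of the compact metrizable space

$$\Omega=\bar H_0\times\prod_{t\ge1}\big(\mathcal K(X_t)\times X_t\times\bar S_t\big).$$

The spaces $H_t$ and $G_t$ embed in finite subproducts in the same way. For measures carried by a subspace, weak convergence in the subspace and in the ambient space agree.

The first lemma lists the known results that we use.

**Lemma 1.** *Let $Z$ and $S$ be standard Borel spaces and let $Y$ be Polish.*

1. *A set $W\subseteq Z\times Y$ with nonempty compact sections $W_z$ is Borel if and only if $z\mapsto W_z$ is a Borel map into $\mathcal K(Y)$. In that case it has a Borel selection.*
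2. *For a Borel map $z\mapsto\mu_z\in\mathcal M(S\times Y)$, the conditional law of $y$ given $s$ under $\mu_z$ has a version that is jointly Borel in $(z,s)$.*
3. *Let $f$ be a Borel transition probability from $Z$ to $S$, and let $Q:Z\times S\to\mathcal K(\mathbb R^n)$ be Borel and bounded. Let $P(z)=\int Q(z,s)f(ds|z)$ be the set of integrals of Borel selections. Then $P:Z\to\mathcal K(\mathbb R^n)$ is Borel. There is a Borel map $\vartheta$ on $\mathrm{Gr}(P)\times S$ such that $\vartheta(z,v,s)\in Q(z,s)$ and $\int\vartheta(z,v,s)f(ds|z)=v$.*
4. *Write $\ell_p(K)=\max_{v\in K}p\cdot v$. In part 3, $\ell_p(P(z))=\int\ell_p(Q(z,s))f(ds|z)$. If $f(\cdot|z)$ is atomless, then $P(z)$ is convex.*
5. *Let $(g_j)$ be a uniformly bounded sequence of real functions on a set $D$. Suppose that $\sum_ja_jg_j$ attains its supremum on $D$ whenever $a_j\ge0$ and $\sum_ja_j=1$. Then*
$$\sup_D\limsup_jg_j\ \ge\ \inf\Big\{\sup_Dg:\ g\in\mathrm{co}\{g_1,g_2,\dots\}\Big\}.$$
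*In particular, if $(g_j)$ is decreasing, then $\lim_j\sup_Dg_j=\sup_D\lim_jg_j$.*

*Proof.* See, respectively, Kechris (1995, Theorem 28.8), Bertsekas and Shreve (1978, Proposition 7.27), Mertens (2003), Hildenbrand (1974, Section D.II.4), and Simons (1972). Part 3 is also stated as Lemma 6 in He and Sun (2015). ∎

A *continuation at stage $t$* is a Borel map $\kappa:H_t\to\mathcal M(H_\infty)$ with $\kappa(h)\in\Delta(h)$ for all $h$. For a finite measure $\mu$ on $H_\infty$, put $\mu*\kappa=\int\kappa(h_t)\,d\mu$. If $\tau\in\Delta(h^0)$ with $h^0\in H_r$ and $r\le t$, then $\tau*\kappa$ belongs to $\Delta(h^0)$ and has the same $H_t$-marginal as $\tau$.

The correspondence $A\mapsto\mathcal M(A)$ on $\mathcal K(X_t)$ is lower hemicontinuous with compact convex values, and $\mathcal M(X_t)$ embeds affinely in Hilbert space. Michael's selection theorem therefore gives a continuous map $\beta_t:\mathcal K(X_t)\to\mathcal M(X_t)$ such that $\beta_t(A)$ is carried by $A$.

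The *reference strategy* draws $x_t$ from $\beta_t(A_t(h_{t-1}))$ at each stage. Let $\kappa^0_t$ be the continuation at stage $t$ that it induces, and put

$$w(h)=U(\kappa^0_t(h)),\qquad h\in H_t.$$

The function $w$ is bounded and Borel. It need not be continuous.

From here to the end of Subsection 5.3, Assumptions 1 and 2 are in force.

**Lemma 2.** *Let $h^0\in H_r$, $t>r$ and $\psi\in C_b(G_t)$. The maps*

$$\tau\mapsto\int\psi\,\big(u-w(h_{t-1})\big)\,d\tau\qquad\text{and}\qquad\tau\mapsto\int\psi\,\big(w(h_t)-w(h_{t-1})\big)\,d\tau$$

*are continuous on $\Delta(h^0)$.*

*Proof.* The second map is the difference between the first maps for $t$ and for $t+1$, so it suffices to treat the first. By linearity, assume $0\le\psi\le1$. Define

$$T_\psi\tau=\psi\tau+\big((1-\psi)\tau\big)*\kappa^0_{t-1}.$$

This measure has the same $H_{t-1}$-marginal as $\tau$. Both summands satisfy (1) at all stages $l\ge t$. For the first summand, this holds because $f_l(\psi g)=\psi f_lg$. Hence $T_\psi\tau\in\Delta(h^0)$.

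We show that $T_\psi$ is continuous. Let $\tau^m\to\tau$, and suppose that $T_\psi\tau^m\to\nu\in\Delta(h^0)$ along a subsequence. Since $\psi\tau^m\to\psi\tau$, the measures $((1-\psi)\tau^m)*\kappa^0_{t-1}$ converge to $\mu=\nu-\psi\tau$. So $\mu$ is nonnegative and has the $H_{t-1}$-marginal of $(1-\psi)\tau$. It satisfies (1) at all stages $l\ge t$, because $\nu$ and $\psi\tau$ do. It also satisfies

$$\int g(h_{l-1})\Big(\chi(x_l)-\int\chi\,d\beta_l(A_l(h_{l-1}))\Big)\,d\mu=0$$

for $l\ge t$, $g\in C_b(H_{l-1})$ and $\chi\in C_b(X_l)$. Indeed, the integrand is bounded and continuous, and the approximating measures satisfy the equation.

These facts determine the conditional laws under $\mu$ of all coordinates from $x_t$ on. Thus $\mu=((1-\psi)\tau)*\kappa^0_{t-1}$ and $\nu=T_\psi\tau$. As $\Delta(h^0)$ is compact, $T_\psi$ is continuous. The first map in the statement equals $U(T_\psi\tau)-U(T_0\tau)$. ∎

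Let $F_t(h)=U(\Delta(h))$ be the compact convex set of feasible payoffs at $h\in H_t$.

**Lemma 3.**

1. *The map $F_t$ is Borel. Each Borel selection of $F_t$ equals $U\circ\kappa$ for some continuation $\kappa$ at stage $t$.*
2. *If $h^0\in H_r$, $r\le t$ and $\tau\in\Delta(h^0)$, then $\mathbb E_\tau[u|h_t]\in F_t(h_t)$ almost surely.*
3. *If $q_T$ is a Borel selection of $F_T$ for all large $T$, then $\int q_T\,d\tau\to U(\tau)$ for every feasible path $\tau$.*

*Proof.* At each stage, it is enough to impose (1) on the indicators of a countable generating algebra. So $\{(h,\tau):h\in H_t,\ \tau\in\Delta(h)\}$ is Borel, as in Strauch (1966).

The set of triples $(h,\tau,U(\tau))$ with $\tau\in\Delta(h)$ is Borel and has compact $h$-sections. By Lemma 1(1) the sections depend measurably on $h$, and hence so do their projections $F_t(h)$. Given a Borel selection $q$, apply Lemma 1(1) to $\{(h,\tau):\tau\in\Delta(h),\ U(\tau)=q(h)\}$. This proves part 1.

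At stages after $t$, equation (1) remains true when $g$ is multiplied by a bounded Borel function of $h_t$. Since countably many $g$ suffice, the conditional law of $\tau$ given $h_t$ lies in $\Delta(h_t)$ almost surely. This proves part 2.

For part 3, let $\tau\in\Delta(h^0)$ and write $q_T=U\circ\kappa_T$. For large $T$, the path $\tau*\kappa_T$ lies in $\Delta(h^0)$ and agrees with $\tau$ on $H_T$. So $\tau*\kappa_T\to\tau$, and $\int q_T\,d\tau=U(\tau*\kappa_T)\to U(\tau)$. ∎

### 5.2 One-shot games with endogenous sharing rules

This subsection restates the theorem of Simon and Zame (1990) with the graph of the payoff correspondence as a parameter. The ideas, including the punishment construction in Lemma 4(3), come from that paper and from Reny and Robson (2002).

Let $\gamma$ bound all $|u_i|$, and put $B=[-2\gamma,2\gamma]^n$. Let $X=\prod_iX_i$ be a product of compact metric spaces. Denote by $\mathcal G$ the closed set of all $\Gamma\in\mathcal K(X\times B)$ whose projection on $X$ is a product $A^\Gamma=\prod_iA_i^\Gamma$. For $x\in A^\Gamma$, put $\underline v_i^\Gamma(x)=\min\{v_i:(x,v)\in\Gamma\}$.

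Let $\mathcal E(\Gamma)$ be the set of $\mu\in\mathcal M(X\times B)$ that satisfy the following conditions, where $e=\int v\,d\mu$.

- **(E1)** $\mu(\Gamma)=1$, and the $X$-marginal of $\mu$ is a product measure $\alpha=\otimes_i\alpha_i$.
- **(E2)** $\int\chi(x_i)(v_i-e_i)\,d\mu=0$ for all $i$ and all $\chi\in C_b(X_i)$.
- **(E3)** $e_i\ge\int\underline v_i^\Gamma(y_i,x_{-i})\,\alpha_{-i}(dx_{-i})$ for all $i$ and all $y_i\in A_i^\Gamma$.

Put $\Phi(\Gamma)=\{\int v\,d\mu:\mu\in\mathcal E(\Gamma)\}$. Adding a constant vector to all payoffs in $\Gamma$ adds that vector to $\Phi(\Gamma)$.

We call this the *mixed version* of the definitions. In the *pure version*, $\mathcal G$ is restricted to the closed set of graphs for which at most one $A_i^\Gamma$ is not a singleton, and $\mathcal E(\Gamma)$ is restricted to Dirac measures. At stage $t$ we use the pure version if $t\in J$, and the mixed version otherwise.

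**Lemma 4.** *The following statements hold in both versions. In the pure version, "Nash equilibrium" means pure Nash equilibrium.*

1. *Let $g:A^\Gamma\to B$ be Borel with graph in $\Gamma$, and let $\alpha$ be a Nash equilibrium for the payoff function $g$. Then the law of $(x,g(x))$ under $\alpha$ belongs to $\mathcal E(\Gamma)$.*
2. *The correspondences $\mathcal E$ and $\Phi$ have closed graphs and nonempty values. If $\Gamma'\subseteq\Gamma$ and $A^{\Gamma'}=A^\Gamma$, then $\Phi(\Gamma')\subseteq\Phi(\Gamma)$.*
3. *Let $Z$ be standard Borel and $\Gamma:Z\to\mathcal G$ Borel. In the mixed version, assume that all sections $\Gamma(z)_x$ are convex. For every Borel selection $q$ of $\Phi\circ\Gamma$, there are Borel maps $\alpha(z)$ and $g(z,x)\in\Gamma(z)_x$ such that, for every $z$, $\alpha(z)$ is a Nash equilibrium for $g(z,\cdot)$ with payoff $q(z)$.*

*Proof.* (1) Condition (E2) says that $\alpha_i$-almost every action earns $e_i$. Condition (E3) follows from $\underline v_i^\Gamma\le g_i$.

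(2) Enlarging the graph over the same projection lowers $\underline v_i^\Gamma$. It therefore enlarges $\mathcal E$ and $\Phi$.

Let $\Gamma^m\to\Gamma$ and $\mu^m\to\mu$ with $\mu^m\in\mathcal E(\Gamma^m)$. Conditions (E1) and (E2) pass to the limit, and so does being a Dirac measure. For (E3), take $y_i\in A_i^\Gamma$ and choose $y_i^m\in A_i^{\Gamma^m}$ converging to it. By Skorokhod's representation theorem, there are random elements $x_{-i}^m\to x_{-i}$ with laws $\alpha_{-i}^m$ and $\alpha_{-i}$. Hausdorff convergence gives

$$\liminf_m\underline v_i^{\Gamma^m}(y_i^m,x_{-i}^m)\ge\underline v_i^\Gamma(y_i,x_{-i})$$

almost surely, and Fatou's lemma gives (E3). So $\mathcal E$ has a compact graph, and hence so has $\Phi$.

For nonemptiness, take finite product sets $A^m\subseteq A^\Gamma$ converging to $A^\Gamma$, and put $\Gamma^m=\Gamma\cap(A^m\times B)$. By part 1 and existence in finite games, there is a $\mu^m\in\mathcal E(\Gamma^m)$. A limit point $(\Gamma',\mu)$ of $(\Gamma^m,\mu^m)$ satisfies $\Gamma'\subseteq\Gamma$ and $A^{\Gamma'}=A^\Gamma$. Thus $\mu\in\mathcal E(\Gamma')\subseteq\mathcal E(\Gamma)$.

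(3) By Lemma 1(1), choose a Borel map $\mu_z\in\mathcal E(\Gamma(z))$ with $\int v\,d\mu_z=q(z)$. Let $\alpha(z)$ be its $X$-marginal. For each $i$, choose also a Borel selection $g^i(z,x)$ of $\Gamma(z)_x$ that minimizes the $i$th coordinate.

Let $g^0(z,x)$ be a jointly Borel version of $\mathbb E_{\mu_z}[v|x]$. It lies in $\Gamma(z)_x$ for $\alpha(z)$-almost all $x$, because the sections are compact and convex or because $\mu_z$ is a Dirac measure. Replace it by $g^1(z,x)$ wherever it does not lie there. Define

$$N_i(z)=\Big\{y_i\in A_i^{\Gamma(z)}:\ \int g_i^0(z,y_i,x_{-i})\,\alpha_{-i}(dx_{-i}|z)>q_i(z)\Big\}.$$

This correspondence has a Borel graph, and $N_i(z)$ is $\alpha_i(z)$-null by (E2). Put $g(z,x)=g^i(z,x)$ if $i$ is the only index with $x_i\in N_i(z)$. Put $g(z,x)=g^0(z,x)$ in all other cases.

Then $\int g(z,\cdot)\,d\alpha(z)=q(z)$. A deviation to $y_i\notin N_i(z)$ earns at most $q_i(z)$ by the definition of $N_i(z)$. A deviation to $y_i\in N_i(z)$ earns at most $q_i(z)$ by (E3). ∎

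### 5.3 Proofs of Theorem 1 and Proposition 1

#### 5.3.1 Backward induction

Let $Z$ be $H_t$ or $G_t$. A *root* for $Z$ is a history $h^0\in H_r$, with $r\le t$ in the first case and $r\le t-1$ in the second.

Let $R$ be a Borel map from $Z$ to a compact metric space $Y$. A *limit pair* of $R$ is a random element $(z,R')$ of $Z\times Y$ with the following property. For some root $h^0$ and some sequence $\tau^m\to\tau$ in $\Delta(h^0)$, the laws of $(z,R(z))$ under $\tau^m$ converge weakly to the law of $(z,R')$. This is the usual construction of a Young measure. The variable $R'$ need not be a function of $z$.

The $Z$-marginals converge and $Y$ is compact. Hence, using the embedding of $Z$ in a compact space, every convergent sequence in $\Delta(h^0)$ has a subsequence that generates a limit pair. By passing to a subsequence, we can therefore adjoin the limits of further maps to a given limit pair without changing its law. Any closed relation that holds almost surely under each $\tau^m$ holds almost surely in the limit.

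**Definition 3.** A Borel map $R:Z\to\mathcal K(B)$ is *stable* if each of its limit pairs satisfies two conditions.

- **(S1)** For every $p\in\mathbb R^n$, $\mathbb E[\ell_p(R')\,|\,z]\le\ell_p(R(z))$ almost surely.
- **(S2)** $R'\subseteq R(z)$ almost surely on the event that $R(z)$ is not convex.

Along a sequence that generates $(z,R')$, we have $\int\psi\,\ell_p(R)\,d\tau^m\to\mathbb E[\psi(z)\ell_p(R')]$ for every $\psi\in C_b(Z)$. Also, a finite signed Borel measure on a metric space is nonnegative if it is nonnegative on all nonnegative bounded continuous functions. It follows that (S1) holds for all limit pairs if and only if the next condition holds.

- **(S1′)** For every root $h^0$, every $p$ and every nonnegative $\psi\in C_b(Z)$, the map $\tau\mapsto\int\psi\,\ell_p(R)\,d\tau$ is upper semicontinuous on $\Delta(h^0)$.

Condition (S1) allows $R'$ to fluctuate around $R(z)$. The next lemma shows that $R'$ cannot reach outside $R(z)$ when the action just taken had an alternative. Otherwise a planner could take that action only when the fluctuation is favorable, and this would violate (S1).

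**Lemma 5.** *Let $R:G_t\to\mathcal K(B)$ be stable, and put*

$$\Gamma(h)=\{(x,v):x\in A_t(h),\ v\in R(h,x)\}.$$

*Let $D$ be the Borel set of those $h\in H_{t-1}$ for which $A_t(h)$ is a singleton $\{x\}$ and $R(h,x)$ is convex. Then $\Gamma$ is a Borel map from $H_{t-1}$ to $\mathcal G$. Each of its limit pairs $(h,\Gamma')$ satisfies, almost surely:*

1. *$A^{\Gamma'}=A_t(h)$;*
2. *$\mathbb E[\max_{(x,v)\in\Gamma'}p\cdot v\,|\,h]\le\max_{(x,v)\in\Gamma(h)}p\cdot v$ for every $p$;*
3. *$\Gamma'\subseteq\Gamma(h)$ if $h\notin D$.*

*Proof.* **Step 1: compactness.** Fix $h$, and let $(x^m,v^m)\in\Gamma(h)$ converge to $(x,v)$. Choose paths $\tau^m\in\Delta(h)$ that play $x^m$ at stage $t$. Along a subsequence, $\tau^m$ converges and $R(h,x^m)$ converges to a set $R'$ containing $v$. Then $((h,x),R')$ is a nonrandom limit pair of $R$. We get $R'\subseteq R(h,x)$ from (S1) if $R(h,x)$ is convex, and from (S2) if it is not.

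So $\Gamma(h)$ is compact, and $\Gamma$ is Borel by Lemma 1(1). Statement 1 holds because $A_t$ is continuous on $H_{t-1}$, which makes $A^\Gamma=A_t(h)$ a closed relation.

**Step 2: following a maximizer.** Let $(h,\Gamma')$ be generated by $\tau^m\to\tau$ in $\Delta(h^0)$, and let $\phi\in C_b(X\times B)$. Choose a Borel selection $(a(h),b(h))\in\Gamma(h)$ that maximizes $\phi$ on $\Gamma(h)$. Let $\tilde\tau^m\in\Delta(h^0)$ agree with $\tau^m$ on $H_{t-1}$, play $a(h)$ at stage $t$, and follow the reference strategy afterwards.

Pass to a subsequence along which $\tilde\tau^m$ converges and the laws of $(h,x_t,\Gamma(h),b(h),R(h,x_t))$ under $\tilde\tau^m$ converge. Denote the limit by $(h,x,\Gamma',v,R')$. The pair $(h,\Gamma')$ has its original law, and $((h,x),R')$ is a limit pair of $R$. The closed relations

$$v\in R',\qquad(x,v)\in\Gamma',\qquad\phi(x,v)=\max_{\Gamma'}\phi\tag{3}$$

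hold almost surely.

Suppose that $\phi$ has the form

$$\phi(x,v)=\psi(x)\,p\cdot v-c(x),\qquad\psi,c\in C_b(X),\quad\psi\ge0.\tag{4}$$

Use (3), and then apply (S1) conditionally on $(h,x)$. This gives

$$\mathbb E\Big[\max_{\Gamma'}\phi\,\Big|\,h\Big]\le\mathbb E\big[\psi(x)\ell_p(R(h,x))-c(x)\,\big|\,h\big]\le\max_{\Gamma(h)}\phi.\tag{5}$$

The outer terms involve only $(h,\Gamma')$. Fix a regular conditional law of $\Gamma'$ given $h$. Both outer terms are then 1-Lipschitz in $\phi$, and the family (4) is separable. So outside one null set of histories, the inequality between them holds for all $\phi$ of the form (4). Taking $\psi=1$ and $c=0$ proves statement 2.

**Step 3: inclusion in the convex hulls.** Fix $h$ outside that null set, such that statement 1 holds conditionally on $h$ and $A_t(h)$ has at least two points. Let $x^0\in A_t(h)$ and $v^0\in B\setminus\mathrm{co}\,R(h,x^0)$. Choose $p$ with $p\cdot v^0>\ell_p(R(h,x^0))$. With $d$ the metric on $X$, put

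$$c_L(x)=\max_{(y,v)\in\Gamma(h)}\big(p\cdot v-L\,d(x,y)\big).$$

This function is continuous. Since $\Gamma(h)$ is compact, $c_L(x^0)$ decreases to $\ell_p(R(h,x^0))$ as $L\to\infty$. Fix $L$ with $c_L(x^0)<p\cdot v^0$. Choose $y^0\in A_t(h)\setminus\{x^0\}$, and let

$$\phi(x,v)=d(x,y^0)\,\big(p\cdot v-c_L(x)\big).$$

This function has the form (4), and $\max_{\Gamma(h)}\phi=0<\phi(x^0,v^0)$.

By statement 1, $\Gamma'$ contains a point above $y^0$, so $\max_{\Gamma'}\phi\ge0$. Inequality (5) now forces $\max_{\Gamma'}\phi=0$ with conditional probability one. Hence $\Gamma'$ almost surely misses the open neighborhood $\{\phi>0\}$ of $(x^0,v^0)$. Countably many such neighborhoods cover all the points $(x^0,v^0)$ under consideration. We conclude that, almost surely,

$$|A_t(h)|\ge2\ \text{ and }\ (x,v)\in\Gamma'\quad\Longrightarrow\quad v\in\mathrm{co}\,R(h,x).\tag{6}$$

**Step 4: removing the convex hulls.** Fix $\zeta\in X\times B$, and apply the construction of Step 2 to $\phi=-\mathrm{dist}(\cdot,\zeta)$. Consider the event $h\notin D$. If $R(h,x)$ is not convex, then $v\in R'\subseteq R(h,x)$ by (3) and (S2). If it is convex, then $|A_t(h)|\ge2$, and $v\in R(h,x)$ by (6).

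In both cases $(x,v)\in\Gamma(h)$, and so $\mathrm{dist}(\zeta,\Gamma(h))\le\mathrm{dist}(\zeta,\Gamma')$ by (3). This inequality involves only $(h,\Gamma')$. Almost surely on $\{h\notin D\}$, it therefore holds for all $\zeta$ in a countable dense set, and hence for all $\zeta$. Taking $\zeta\in\Gamma'$ proves statement 3. ∎

Put $B_0=[-\gamma,\gamma]^n$. For a Borel map $Q:H_t\to\mathcal K(B_0)$, define

$$P_Q(k)=\int Q(k,s)f_t(ds|k),\qquad\Gamma_Q(h)=\{(x,v):x\in A_t(h),\ v\in P_Q(h,x)\}.$$

To apply Lemma 1(3), extend $Q$ by $\{0\}$ outside $H_t$. If all the sets $\Gamma_Q(h)$ are compact, put $\Psi_tQ=\Phi\circ\Gamma_Q$. In that case $\Gamma_Q$ and $\Psi_tQ:H_{t-1}\to\mathcal K(B_0)$ are Borel, by Lemmas 1 and 4(2). The operator $\Psi_t$ preserves inclusions.

**Lemma 6.** *If $Q-w$ is stable on $H_t$, then all the sets $\Gamma_Q(h)$ are compact, and $\Psi_tQ-w$ is stable on $H_{t-1}$.*

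*Proof.* Put $R(h,x)=P_Q(h,x)-w(h)$. The first two steps show that $R$ is stable.

**Step 1: condition (S1).** Let $\psi\in C_b(G_t)$ be nonnegative. By Lemma 1(4) and equation (1),

$$\int\psi\,\ell_p(R)\,d\tau=\int\psi\,\ell_p\big(Q(h_t)-w(h_t)\big)\,d\tau+\int\psi\;p\cdot\big(w(h_t)-w(h_{t-1})\big)\,d\tau.$$

The first term on the right is upper semicontinuous by (S1′) for $Q-w$. The second is continuous by Lemma 2. So $R$ satisfies (S1′). If $f_t$ is atomless, then $R$ is convex valued, and hence stable.

**Step 2: condition (S2) when $S_t$ is a singleton.** Identify $H_t$ with $G_t$ as a set, and put $\rho(h,x)=w(h,x)-w(h)$. By Lemma 2, the point-valued map $\{\rho\}$ is stable on $G_t$. Let $\Lambda(h)$ be the graph of $\rho(h,\cdot)$. We claim that each limit pair $(h,\Lambda')$ satisfies $\Lambda'\subseteq\Lambda(h)$ almost surely.

Where $|A_t(h)|\ge2$, this is Lemma 5(3). For the other case, note that $\rho(h,\cdot)$ has mean zero under $\beta_t(A_t(h))$ at every $h$. Thus $\max_{\Lambda(h)}p\cdot v\ge0$ for all $h$ and $p$, and so $\max_{\Lambda'}p\cdot v\ge0$ almost surely. Where $A_t(h)=\{x\}$, we have $\Lambda(h)=\{(x,0)\}$, and Lemma 5(2) forces $\max_{\Lambda'}p\cdot v=0$ almost surely. Letting $p$ run over the unit coordinate vectors and their negatives gives $\Lambda'=\{(x,0)\}$. The claim follows.

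Now let $((h,x),R')$ be a limit pair of $R$. The generating paths converge in $\mathcal M(H_\infty)$, so their marginals also converge in the topology of $H_t$. We may thus adjoin limits $K'$, $\rho'$ and $\Lambda'$ of $Q-w$, $\rho$ and $\Lambda$, in such a way that $((h,x),K')$ is a limit pair of $Q-w$. Almost surely, $R'=K'+\rho'$ and $(x,\rho')\in\Lambda'$. The claim gives $\rho'=\rho(h,x)$. Since $R=(Q-w)+\rho$, condition (S2) for $R$ follows from (S2) for $Q-w$.

**Step 3: the stage game.** Apply Lemma 5 to $R$, with $\Gamma$ and $D$ as defined there. The set $\Gamma(h)$ is $\Gamma_Q(h)$ with payoffs shifted by $-w(h)$. So $\Gamma_Q(h)$ is compact, and $N=\Psi_tQ-w$ equals $\Phi\circ\Gamma$.

Let $(h,N')$ be a limit pair of $N$, and adjoin a limit $\Gamma'$ of $\Gamma$. Since $\Phi$ has a closed graph, $N'\subseteq\Phi(\Gamma')$ almost surely.

On $\{h\notin D\}$, Lemmas 5 and 4(2) give $N'\subseteq\Phi(\Gamma(h))=N(h)$. This implies (S1) and (S2) on that event.

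On $\{h\in D\}$, write $A_t(h)=\{x\}$. The set $N(h)=R(h,x)$ is convex, so (S2) imposes nothing. Moreover, $\ell_p(N')\le\max_{\Gamma'}p\cdot v$ and $\max_{\Gamma(h)}p\cdot v=\ell_p(N(h))$. So (S1) follows from Lemma 5(2). ∎

#### 5.3.2 Forward induction

**Lemma 7.** *Let $Q:H_t\to\mathcal K(B_0)$ be Borel, with all the sets $\Gamma_Q(h)$ compact. Let $q_{t-1}$ be a Borel selection of $\Psi_tQ$. Then there are a Borel selection $q_t$ of $Q$ and Borel stage strategies $\sigma_t$, pure if $t\in J$, with the following property. At every $h\in H_{t-1}$, $\sigma_t(h)$ is a Nash equilibrium with payoff $q_{t-1}(h)$ of the game with action sets $A_{ti}(h)$ and payoff function $f_tq_t(h,\cdot)$.*

*Proof.* If $t\notin J$, then $P_Q$ is convex valued by Assumption 1. So Lemma 4(3) applies at every stage. It gives $\sigma_t$ and a Borel selection $g$ of $P_Q$ such that $\sigma_t(h)$ is an equilibrium for $g(h,\cdot)$ with payoff $q_{t-1}(h)$. With $\vartheta$ from Lemma 1(3), put $q_t(k,s)=\vartheta(k,g(k),s)$. Then $f_tq_t=g$ everywhere. ∎

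#### 5.3.3 Infinite horizon case

**Lemma 8.** *For every $T\ge1$, $F_T-w$ is stable and $\Psi_TF_T\subseteq F_{T-1}$.*

*Proof.* As $F_T$ is convex valued, stability reduces to (S1′). Fix $p$, a nonnegative $\psi\in C_b(H_T)$, and a sequence $\tau^m\to\tau$ in $\Delta(h^0)$. By Lemma 3(1), there is a continuation $\kappa$ at stage $T$ with $p\cdot U(\kappa(h))=\ell_p(F_T(h))$ for all $h$.

Every subsequence has a further subsequence along which $\nu^m=\tau^m*\kappa$ converges to some $\nu\in\Delta(h^0)$. The path $\nu$ has the same $H_T$-marginal as $\tau$. Along this subsequence, Lemma 2 with $t=T+1$ and Lemma 3(2) give

$$\begin{aligned}\int\psi\,\ell_p(F_T-w)\,d\tau^m&=\int\psi\;p\cdot(u-w(h_T))\,d\nu^m\\&\to\int\psi\;p\cdot(u-w(h_T))\,d\nu\ \le\ \int\psi\,\ell_p(F_T-w)\,d\tau.\end{aligned}$$

This proves (S1′).

By Lemma 3(1), each point of $P_{F_T}(h,x)$ is the payoff from playing $x$ at $h$ and then using some continuation. So it lies in $F_{T-1}(h)$. Each point of $\Psi_TF_T(h)$ is an average of such points, and $F_{T-1}(h)$ is compact and convex. ∎

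*Proof of Theorem 1.* For $T\ge1$, put $Q_T^T=F_T$ and $Q_{t-1}^T=\Psi_tQ_t^T$ for $1\le t\le T$. By Lemmas 6 and 8, these maps are well defined, Borel, and nonempty and compact valued. By Lemma 8 and the monotonicity of $\Psi_t$, they decrease in $T$. Hence

$$Q_t=\bigcap_TQ_t^T$$

is a Borel map into $\mathcal K(B_0)$, and $Q_t\subseteq F_t$.

We have $P_{Q_t}=\bigcap_TP_{Q_t^T}$. This is immediate if $S_t$ is a singleton. Otherwise both sides are compact and convex, and their support functions agree by Lemma 1(4) and bounded convergence. Thus $\Gamma_{Q_t}(h)$ is the intersection, and the Hausdorff limit, of the decreasing compact sets $\Gamma_{Q_t^T}(h)$. The monotonicity and closed graph of $\Phi$ give

$$\Psi_tQ_t=\bigcap_T\Psi_tQ_t^T=Q_{t-1}$$

at every history.

Choose a Borel selection $q_0$ of $Q_0$, and apply Lemma 7 repeatedly. This produces a strategy profile $\sigma$, pure at the stages in $J$, and Borel selections $q_t$ of $Q_t$.

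Fix $h\in H_r$ and a player $i$. Let $\tau\in\Delta(h)$ be the path of $\sigma$, and let $\tau'\in\Delta(h)$ be the path after an arbitrary change in the strategy of player $i$. Induction on $T\ge r$, using Lemma 7, gives

$$\int q_T\,d\tau=q_r(h),\qquad\int q_{Ti}\,d\tau'\le q_{ri}(h).$$

By Lemma 3(3), $U(\tau)=q_r(h)$ and $U_i(\tau')\le q_{ri}(h)$. So $\sigma$ is subgame perfect. ∎

*Proof of Proposition 1.* We show that $E_t=Q_t$. Every point of $Q_t(h)$ is the value at $h$ of a Borel selection of $Q_t$. Starting the preceding construction from that selection gives $Q_t(h)\subseteq E_t(h)$.

Conversely, let $\sigma$ be a subgame-perfect equilibrium of the subgame $h$ that is pure at the stages in $J$. Let $e_l(h')$ be its payoff after a history $h'\in H_l$ that extends $h$. The functions $e_l$ are Borel, and $e_T$ is a selection of $F_T=Q_T^T$ on these histories. At each $h'\in H_{l-1}$ extending $h$, the profile $\sigma_l(h')$ is a Nash equilibrium for $f_le_l(h',\cdot)$ with payoff $e_{l-1}(h')$. Lemma 4(1) and backward induction give $e_t(h)\in Q_t^T(h)$ for every $T>t$. ∎

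### 5.4 Proof of Theorem 2

Forming teams preserves $A_t$, $\Delta(h)$, the topologies and Assumption 1. So (c) implies (a) by Theorem 1. If there is a single team, its strategies induce all of $\Delta(h)$, so (a) implies (b). Also, (c) implies (b) directly.

It remains to show that (b) implies (c), and we do so without Assumption 1. The implication is a relative of James's weak compactness theorem, for which Simons's inequality is a standard tool. Jouini, Schachermayer and Touzi (2006) prove a result of the same kind for risk measures.

Fix $h$, and regard $\Delta(h)$ as a subset of $\mathcal M(\Omega)$. Extend functions on $H_\infty$ by zero. By the Stone–Weierstrass theorem, the restriction to $H_\infty$ of any $c\in C_b(\Omega)$ belongs to $\mathcal C$. Let $\tau^m\in\Delta(h)$ converge to some $\nu\in\mathcal M(\Omega)$.

*Claim.* Let $\xi\in\mathcal V$, and let $b$ be a bounded Borel function on $\Omega$ with $\int\xi\,d\tau\le\int b\,d\tau$ for all $\tau\in\Delta(h)$. Then

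$$\limsup_m\int\xi\,d\tau^m\le\int b\,d\nu.$$

Fix $\varepsilon>0$. The Vitali–Carathéodory theorem gives a bounded lower semicontinuous function $c\ge b$ with $\int c\,d\nu\le\int b\,d\nu+\varepsilon$. Choose uniformly bounded continuous functions $c_j$ that increase to $c$, and put $g_j(\tau)=\int(\xi-c_j)\,d\tau$ for $\tau\in\Delta(h)$.

Every countable convex combination of the $c_j$ is continuous on $\Omega$. By (b), every countable convex combination of the $g_j$ therefore attains its supremum. The sequence $g_j(\tau)$ decreases to $\int(\xi-c)\,d\tau\le0$. By Lemma 1(5), there is a $j$ with $g_j\le\varepsilon$ on all of $\Delta(h)$. For this $j$,

$$\limsup_m\int\xi\,d\tau^m\le\int c_j\,d\nu+\varepsilon\le\int b\,d\nu+2\varepsilon,$$

which proves the claim.

Apply the claim with $\xi=0$ to $b$ and to $-b$. It shows that any bounded Borel function with integral zero under all paths in $\Delta(h)$ has integral zero under $\nu$. This covers the functions $g-f_tg$ in (1). It also covers the indicator of the complement, in $\Omega$, of the set of plays extending $h$. Hence $\nu\in\Delta(h)$. So $\Delta(h)$ is closed in the compact space $\mathcal M(\Omega)$.

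Finally, apply the claim to the pairs $(\xi,\xi)$ and $(-\xi,-\xi)$. This gives $\int\xi\,d\tau^m\to\int\xi\,d\nu$ for every $\xi\in\mathcal V$. ∎

### 5.5 Proof of Corollary 1

The transitions are atomless, so it suffices to verify Assumption 2. Fix $h\in H_r$, and give

$$Y=\prod_{t>r}\big([0,1]^n\times[-a,a]^n\big)$$

its compact product topology. Starting from $h$, the cash recursion defines $\theta_i$, $A_t$ and $u$ as Borel maps on all of $Y$, whether or not the outputs are feasible.

Any sequence in $\Delta(h)$ has a subsequence $\tau^m$ that converges to some $\nu\in\mathcal M(Y)$. Since $f_t$ is weakly continuous on the full product, (1) passes to the limit for continuous $g$. So $f_t$ is the conditional law of $s_t$ under $\nu$.

Two facts follow. First, the marginals of $f_t$ are atomless, so $\nu$-almost surely no solvent firm has a balance of exactly zero after date $r$. Second, let $K=\lceil\bar c/\eta\rceil$. Given any past, a solvent firm goes bankrupt within $K$ periods with probability at least $\eta^K$. So all the $\theta_i$ are finite $\nu$-almost surely.

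At a point of $Y$ with these two properties, the bankruptcy dates are locally constant. All the $A_t$ and $u$ are therefore continuous at that point. By the continuous mapping theorem, the joint laws of the play, the action sets and $u$ under $\tau^m$ converge to their joint law under $\nu$.

The relations $x_t\in A_t$ are closed, so they hold $\nu$-almost surely. Thus $\nu\in\Delta(h)$, $\tau^m\to\nu$ in $\mathcal M(H_\infty)$, and $U(\tau^m)\to U(\nu)$. This proves both parts of Assumption 2. ∎

### 5.6 Proofs of Proposition 2 and Corollary 2

*Proof of Proposition 2.* Since the $A_t$ are regular, the linear space $\mathcal R$ contains $\mathcal C$. It suffices to verify statement (b) of Theorem 2 for $\mathcal V=\mathcal R$.

For a bounded regular function $\xi$ on $H_T$, put $V_t\xi=\xi$ for $t\ge T$, and define recursively

$$V_{t-1}\xi(h)=\max_{x\in A_t(h)}f_t(V_t\xi)(h,x).\tag{7}$$

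Each $V_t\xi$ is regular, by Berge's maximum theorem and Lemma 1(1). The operators $V_t$ are 1-Lipschitz in the supremum norm, so they extend to $\mathcal R$. For $\xi\in\mathcal R$, the functions $V_t\xi$ are regular, satisfy (7), and converge uniformly to $\xi$ as $t\to\infty$.

Under any path in $\Delta(h)$, with $h\in H_r$, the sequence $(V_t\xi)_{t\ge r}$ is a supermartingale. Under the path generated by Borel maximizers in (7), it is a martingale. That path therefore maximizes $\int\xi\,d\tau$. ∎

*Proof of Corollary 2.* Consider an ARM game and a bounded regular $g$ on $H_t$. By dominated convergence, $\int g\,\varphi_t\,d\lambda_t$ is a bounded regular function of $(k,\hat s_t)$. Its integral against $\hat f_t(\cdot|k)$ is regular, because $k\mapsto\delta_k\otimes\hat f_t(\cdot|k)$ is weakly continuous for fixed $h_0,\tilde s_1,\dots,\tilde s_{t-1}$. So the game form is regular.

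Fix points $\tilde s_t^*\in\tilde S_t$. Define $u^T(h_T)$ as the expectation of $u$ when, at each stage $t>T$, the action profile follows the reference strategy, $\hat s_t$ is drawn from $\hat f_t$, and $\tilde s_t=\tilde s_t^*$. These kernels are regular. For fixed $h_0,\tilde s_1,\dots,\tilde s_T$, the resulting law of the play is thus weakly continuous in the other coordinates of $h_T$. Hence $u^T$ is regular. Continuity at infinity gives $u^T\to u$ uniformly. So each $u_i$ lies in $\mathcal R$, and Proposition 2 applies.

If $A_t$, $f_t$ and $u$ are continuous, then the game form is regular with $\hat S_t=S_t$. So $\Delta(h)$ is compact. The map $U$ is continuous because $u$ is bounded and continuous. ∎

### 5.7 Proofs of Proposition 3 and Corollary 3

*Proof of Proposition 3.* The space $\mathcal V$ contains $\mathcal C$, and each $\Delta(h)$ is compact by Proposition 2.

Suppose that (c) holds. The indicator of $\{s\in L_j\}$ belongs to $\mathcal V$. So the maps $\tau\mapsto\tau(s\in L_j)$ are continuous on $\Delta(h)$ and decrease to zero. Dini's theorem gives (2).

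Conversely, assume (2). Let $\xi\in\mathcal V$, and let $\tau^m\to\tau^0$ in $\Delta(h)$. For a state sequence $s$ consistent with $h$, let $W(s)$ be the graph of $\xi$ on the set of plays that extend $h$ and have states $s$. This is a nonempty compact subset of $\Omega\times\mathbb R$, because the $A_t$ and $\xi$ are continuous in actions. By Lemma 1(1), $W$ is Borel.

We apply Lusin's theorem to this map, a device also used by He and Sun (2015). Let $\lambda$ be the law of $s$ under $\sum_{m\ge0}2^{-m-1}\tau^m$. There are increasing compact sets $C_j$, whose union $C$ has $\lambda(C)=1$, such that $W$ is continuous on each $C_j$.

The set $\bigcup_{s\in C_j}W(s)$ is compact. So the plays that extend $h$ and have $s\in C_j$ form a compact set on which $\xi$ is continuous. By Tietze's theorem, $\xi$ agrees on that set with some $\xi_j\in C_b(\Omega)$ satisfying $\|\xi_j\|_\infty\le\|\xi\|_\infty$. For all $m\ge0$,

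$$\Big|\int(\xi-\xi_j)\,d\tau^m\Big|\le2\|\xi\|_\infty\sup_{\tau\in\Delta(h)}\tau(s\in C\setminus C_j).$$

The right side tends to zero by (2). Since $\int\xi_j\,d\tau^m\to\int\xi_j\,d\tau^0$ for each $j$, we obtain $\int\xi\,d\tau^m\to\int\xi\,d\tau^0$. Thus (c) holds. ∎

*Proof of Corollary 3.* The game form is regular, as shown in the proof of Corollary 2. It has atomless transitions, and $H_t=G_t\times S_t$.

Let $\tau\in\Delta(h)$ be induced by a strategy of the planner. Let $\tau'$ be the law of the play under the same strategy when Nature uses the kernels $\nu_t$. The law $\nu$ of the state sequence under $\tau'$ does not depend on the strategy.

By the chain rule, the relative entropy of $\tau$ with respect to $\tau'$ is at most $M$. Restricting both measures to the event $\{s\in L\}$ and its complement does not increase it. Hence $\tau(s\in L)=0$ when $\nu(L)=0$, and

$$\tau(s\in L)\le\frac{M+\log2}{\log(1/\nu(L))}\qquad\text{when }0<\nu(L)<1.$$

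This gives (2), and Proposition 3 applies. ∎
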